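# Sharp Error Tolerances for the Nonlinear Proximal Decomposition Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the summability condition on the errors in the decomposition method of Kyono and Fukushima can be relaxed. We assume that the Bregman functions are separable on products of lines and half-lines, the objective is locally Lipschitz on a polyhedral domain, and the set of saddle points is nonempty and bounded. Nonincreasing tolerances $\epsilon_k$ then guarantee that the iterates approach this set if and only if $\epsilon_k=o(1/k)$. When the multiplier is unique, the exact condition is $o(k^{-2/3})$ for objectives with locally Lipschitz gradient and $o(k^{-1/2})$ for polyhedral objectives. The lower bounds hold on problems in two variables, for all admissible Bregman functions on the half-line, step sizes and starting points. With quadratic proximal terms, $\epsilon_k\to0$ is already sufficient.

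**Key Words.** Proximal decomposition method, Bregman function, nonsummable errors, lower bound.

## 1 Introduction

A proximal method replaces an optimization problem by a sequence of regularized subproblems, which can usually be solved only approximately. Since the work of Rockafellar [11], a standard requirement has been that the errors form a summable sequence. Consider the separable convex program

$$\text{(P)}\qquad \min\ f(x)+g(z)\quad\text{s.t.}\quad z=Ax,$$

where $f$ and $g$ are closed proper convex functions on $\Re^n$ and $\Re^m$. The *nonlinear predictor corrector proximal multiplier method* (NPCPMM) of Kyono and Fukushima [6] has the form

$$\begin{aligned}
p^{k+1}&=y^k+c_k(Ax^k-z^k),\\
x^{k+1}&\simeq\arg\min\{f(x)+\langle p^{k+1},Ax\rangle+c_k^{-1}D_\varphi(x,x^k)\},\\
z^{k+1}&\simeq\arg\min\{g(z)-\langle p^{k+1},z\rangle+c_k^{-1}D_\psi(z,z^k)\},\\
y^{k+1}&=y^k+c_k(Ax^{k+1}-z^{k+1}).
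\end{aligned}$$

The Bregman distances $D_\varphi$ and $D_\psi$ replace the quadratic terms of Chen and Teboulle [3] and keep the iterates inside a prescribed zone. The errors are measured by $\epsilon$-subgradients, as in Kiwiel [5], and are assumed in [6] to be summable. Summability conditions also appear in the related methods of [1, 12, 13].

Several results suggest that much less should be needed. Zaslavski allows nonsummable errors in the Euclidean proximal point algorithm [15], and treats computational errors in Bregman proximal minimization [14]. Rasch and Chambolle [9] obtain rates for the averaged iterates of Euclidean primal-dual methods when the errors decay slowly. On the other hand, Cai et al. [2] show that exact entropic methods for games can be slow because they retain a long memory of past gradients; see also [7]. Slowness does not imply divergence, and Orabona [8] proves that the exact optimistic entropic method converges on smooth problems, even to boundary solutions.

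We show that, in the NPCPMM, this memory turns vanishing errors into divergence, and we find the exact rate at which it does so. We consider separable Bregman functions on products of lines and half-lines, objectives that are locally Lipschitz on polyhedral domains, and nonempty bounded sets of saddle points. The answer depends on the order $s\in[1,\infty]$ to which the perturbation function of (P) is approximated by an affine function. A nonincreasing sequence of tolerances is safe for all problems of order $s$ if and only if

$$\epsilon_k=o\big(k^{-s/(2s-1)}\big).$$

The main cases are the following.

| Problems in this class | Order $s$ | Exact condition |
|---|---|---|
| All (linear programs are already worst) | $1$ | $o(k^{-1})$ |
| Locally Lipschitz gradient, unique multiplier | $2$ | $o(k^{-2/3})$ |
| Polyhedral objective, unique multiplier | $\infty$ | $o(k^{-1/2})$ |

For example, take the entropy plus a quadratic as the Bregman function, and minimize $\frac12x^2+\frac12z^2$ subject to $z=x$ and $x,z\ge0$. Tolerances $o(k^{-2/3})$ force convergence. Tolerances $\kappa(k+1)^{-2/3}$ permit an infeasible accumulation point, however small $\kappa>0$ is. Tolerances $(k+1)^{-0.66}$ permit unbounded iterates. We know of no earlier threshold of this kind for a Bregman primal-dual method.

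Section 2 collects definitions and elementary facts, and Section 3 recalls the algorithm. Section 4 proves sufficiency, Section 5 proves the lower bounds, and Section 6 states what remains open.

## 2 Preliminaries

**Definition 1 (Bregman function [6])** *Let $S$ be a nonempty open convex set. Let $\phi$ be strictly convex and continuous on $\bar S$ and continuously differentiable on $S$, and put*

$$D_\phi(v,u)=\phi(v)-\phi(u)-\langle\nabla\phi(u),v-u\rangle .$$

*We call $\phi$ a Bregman function with zone $S$ if each $D_\phi(v,\cdot)$ has bounded level sets, and $D_\phi(v,u^k)\to0$ whenever $S\ni u^k\to v$. It is boundary coercive if, for each $v\in S$, $D_\phi(v,u^k)\to\infty$ whenever $u^k\in S$ tends to a boundary point of $S$.*

**Lemma 1** *Let $\phi(t)=\phi_0(t)+\frac\mu2t^2$, where $\mu>0$ and $\phi_0$ is a boundary coercive Bregman function with zone $(0,\infty)$. Then $\phi'$ is an increasing bijection of $(0,\infty)$ onto $\Re$. Its inverse $\chi$ satisfies $\sum_{j\ge0}\chi(a-bj)<\infty$ for all $a\in\Re$ and $b>0$, and $t\chi(-t)\to0$ as $t\to\infty$.*

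**Proof** Boundary coerciveness gives $\phi'(0+)=-\infty$, and the quadratic term gives $\phi'(+\infty)=+\infty$. The positive increasing function $\chi$ is the derivative of the conjugate $\phi^*$, and $\phi^*\ge-\phi(0)$. Hence $\chi$ is integrable on $(-\infty,0]$, which implies both assertions. ∎

We write $u=(x,z)$ and

$$F(u)=f(x)+g(z),\qquad Ku=Ax-z,\qquad L(u,y)=F(u)+\langle y,Ku\rangle .$$

Let $F_*$ be the optimal value of (P), $U^*$ its solution set and $Y^*$ its set of Lagrange multipliers. The letter $C$ denotes constants that may change from line to line. Throughout the paper we assume:

**(B1)** The set $W^*=U^*\times Y^*$ of saddle points of $L$ is nonempty and bounded.

For $(u^*,y^*)\in W^*$ and all $u$ and $y$, we have

$$L(u^*,y)=F_*,\qquad L(u,y)\ge F_*+\langle y-y^*,Ku\rangle. \tag{1}$$

**Definition 2 (Order)** *Let $V(r)=\inf\{F(u)\mid Ku=r\}$ and $s\in[1,\infty]$. Problem (P) is of order $s$ if, for some $y^*\in Y^*$ and all sufficiently small $r$,*

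$$V(r)\le F_*-\langle y^*,r\rangle+C\|r\|^s, \tag{2}$$

*where the last term is absent when $s=\infty$. We associate with $s$ the exponent $\alpha=s/(2s-1)$, with $\alpha=1/2$ for $s=\infty$.*

**Lemma 2** *(a) Problem (P) is always of order $1$.*

*(b) If $Y^*$ is a singleton and $F$ is polyhedral, then (P) is of order $\infty$.*

*(c) If $Y^*$ is a singleton, $\operatorname{dom}F$ is a polyhedron, and $F$ agrees on it with a function having a locally Lipschitz gradient, then (P) is of order $2$.*

**Proof** The function $V$ is proper and convex, and $\partial V(0)=-Y^*$ is nonempty and bounded. Thus $0\in\operatorname{int}\operatorname{dom}V$ [10, Theorem 23.4], and $V$ is Lipschitz near $0$. This proves (a). In case (b), $V$ is polyhedral and has a single subgradient at $0$, so it is affine near $0$. This argument does not use the boundedness of $U^*$.

For (c), let $\hat F$ be the linearization of $F$ at some $u^*\in U^*$, restricted to $\operatorname{dom}F$. The linearized problem has the same optimality conditions at $u^*$, and hence the same unique multiplier. By (b), for some $t>0$, each of the $2m$ vectors $r$ of length $t$ along a coordinate axis has a point $v$ with $Kv=r$ and $\hat F(v)=F_*-\langle y^*,r\rangle$. Convex combinations of these points and $u^*$ give such a point for every small $r$, with $\|v-u^*\|\le C\|r\|$. Then $F(v)\le\hat F(v)+C\|r\|^2$. ∎

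Let $\mathcal B=\{v\in\operatorname{dom}F\mid\operatorname{dist}(v,U^*)\le1\}$, and define the restricted dual gap

$$G(y)=\sup_{v\in\mathcal B}\{F_*-L(v,y)\}.$$

**Lemma 3** *(a) If $Ku^q\to0$ and $\limsup F(u^q)\le F_*$, then $\operatorname{dist}(u^q,U^*)\to0$.*

*(b) If $G(y^q)=o(1+\|y^q\|)$, then $\operatorname{dist}(y^q,Y^*)\to0$.*

**Proof** The closed convex function $\max\{F(u)-F_*,\|Ku\|\}$ has the nonempty bounded set of minimizers $U^*$. All its level sets are therefore compact [10, Corollary 8.7.1], and (a) follows.

The function $G$ is finite, convex and nonnegative. It vanishes at $y$ exactly when the points of $U^*$ minimize $L(\cdot,y)$, that is, when $y\in Y^*$. Since $Y^*$ is bounded, $G(y)\ge C^{-1}\|y\|-C$. Hence $\{y^q\}$ is bounded and $G(y^q)\to0$, which proves (b). ∎

## 3 Algorithm

For $x\in\operatorname{dom}f$, let $\partial_a f(x)$ be the set of all $\xi$ such that $f(x')\ge f(x)+\langle\xi,x'-x\rangle-a$ for every $x'$. This set is taken to be empty outside $\operatorname{dom}f$.

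**Algorithm NPCPMM [6]**

**Step 0:** Take boundary coercive Bregman functions $\varphi_0,\psi_0$ with zones $S_X,S_Z$, where $\operatorname{dom}f\subseteq\overline{S_X}$ and $\operatorname{dom}g\subseteq\overline{S_Z}$. For $\mu,\nu>0$, put $\varphi=\varphi_0+\frac\mu2\|\cdot\|^2$ and $\psi=\psi_0+\frac\nu2\|\cdot\|^2$. Take $(x^0,z^0,y^0)\in S_X\times S_Z\times\Re^m$ and step sizes satisfying

$$0<\underline c\le c_k\le\bar c:=\min\Big\{\frac{\sqrt\nu}2,\frac{\sqrt\mu}{2\|A\|}\Big\}.$$

**Step 1:** Set $p^{k+1}=y^k+c_kKu^k$.

**Step 2:** For tolerances $a_k,b_k\ge0$, find $u^{k+1}\in S_X\times S_Z$ with

$$\begin{aligned}
0&\in\partial_{a_k}f(x^{k+1})+A^Tp^{k+1}+c_k^{-1}\{\nabla\varphi(x^{k+1})-\nabla\varphi(x^k)\},\\
0&\in\partial_{b_k}g(z^{k+1})-p^{k+1}+c_k^{-1}\{\nabla\psi(z^{k+1})-\nabla\psi(z^k)\}.
\end{aligned}$$

**Step 3:** Set $y^{k+1}=y^k+c_kKu^{k+1}$, increase $k$ and return to Step 1.

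The step sizes include all those allowed in [6]. A sequence $w^k=(u^k,y^k)$ satisfying these rules is called a *run*. We put $S=S_X\times S_Z$, $\phi(u)=\varphi(x)+\psi(z)$, $D=D_\phi$, $\mu_0=\min\{\mu,\nu\}$, $e_k=a_k+b_k$ and

$$\Delta_k(v,\eta)=D(v,u^k)+\tfrac12\|y^k-\eta\|^2 .$$

The next lemma is a version of the basic estimates of [3, 6] for arbitrary comparison points.

**Lemma 4** *There is $\omega>0$ such that, for all $v\in\operatorname{dom}F$ and $\eta\in\Re^m$,*

$$D(v,u^{k+1})\le D(v,u^k)-D(u^{k+1},u^k)+c_k\{L(v,p^{k+1})-L(u^{k+1},p^{k+1})+e_k\}, \tag{3}$$

$$\begin{aligned}\Delta_{k+1}(v,\eta)\le{}&\Delta_k(v,\eta)+c_k\{L(v,p^{k+1})-L(u^{k+1},\eta)+e_k\}\\&-\omega\{\|u^{k+1}-u^k\|^2+\|Ku^k\|^2\}.\end{aligned} \tag{4}$$

**Proof** By Step 2, $c_k^{-1}\{\nabla\phi(u^k)-\nabla\phi(u^{k+1})\}$ is an $e_k$-subgradient of $L(\cdot,p^{k+1})$ at $u^{k+1}$. This gives (3) through the identity

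$$\langle\nabla\phi(u^k)-\nabla\phi(u^{k+1}),v-u^{k+1}\rangle=D(v,u^{k+1})+D(u^{k+1},u^k)-D(v,u^k).$$

Steps 1 and 3 give

$$\tfrac12\|y^{k+1}-\eta\|^2-\tfrac12\|y^k-\eta\|^2=c_k\langle p^{k+1}-\eta,Ku^{k+1}\rangle+\tfrac{c_k^2}2\{\|K(u^{k+1}-u^k)\|^2-\|Ku^k\|^2\}.$$

Since $c_k\le\bar c$,

$$\tfrac{c_k^2}2\|K(u^{k+1}-u^k)\|^2\le\tfrac\mu4\|x^{k+1}-x^k\|^2+\tfrac\nu4\|z^{k+1}-z^k\|^2\le\tfrac12D(u^{k+1},u^k).$$

Adding these relations to (3) yields (4) with $\omega=\min\{\mu_0/4,\underline c^2/2\}$. ∎

We measure the distance from the saddle points by

$$E_k=\min_{(v,\eta)\in W^*}\Delta_k(v,\eta)\ \ge\ \tfrac{\mu_0}2\operatorname{dist}(u^k,U^*)^2+\tfrac12\operatorname{dist}(y^k,Y^*)^2. \tag{5}$$

Let $\eta^k$ be the projection of $y^k$ onto $Y^*$. Applying (4) at the minimizer in (5), we obtain

$$E_{k+1}\le E_k-d_k+\bar ce_k, \tag{6}$$

where

$$d_k=c_k\{L(u^{k+1},\eta^k)-F_*\}+\omega\|u^{k+1}-u^k\|^2+\omega\|Ku^k\|^2 .$$

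All three terms of $d_k$ are nonnegative. Suppose that $d_k\to0$ along some sequence of indices. Then $Ku^{k+1}\to0$ and $F(u^{k+1})\to F_*$ along it. Lemma 3(a), the compactness of $U^*$ and Definition 1 then give, for $j=k$ and for $j=k+1$,

$$\operatorname{dist}(u^j,U^*)\to0,\qquad E_j-\tfrac12\operatorname{dist}(y^j,Y^*)^2\to0. \tag{7}$$

## 4 Convergence Analysis

The convergence theorem uses (B1) and the following assumptions.

**(B2)** The set $\operatorname{dom}F$ is a polyhedron, and $F$ is Lipschitz on its bounded subsets.

**(B3)** Both $\varphi_0$ and $\psi_0$ are sums of boundary coercive Bregman functions of single coordinates, each with zone $\Re$ or $(0,\infty)$. We write $\phi(u)=\sum_i\phi_i(u_i)$.

**(B4)** Problem (P) is of order $s$, and $\sum_{k\le j\le k+k^\alpha}e_j\to0$ as $k\to\infty$.

The error condition in (B4) holds for summable errors, and also when $e_k=o(k^{-\alpha})$.

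We do not invoke the convergence theorem of [6]. Its proof passes to the limit in $D(v,u^k)-D(v,u^{k+1})$, a step that needs a further argument at boundary points, where $\nabla\phi$ is unbounded. We work instead with windows of indices on which $E_k$ hardly decreases.

**Lemma 5** *Let $\delta>0$, and let $l(k)>k$ be integers with $\sum_{k\le j<l(k)}e_j\to0$. Suppose that $\limsup E_{k_q}<\delta$ for every sequence $k_q\to\infty$ satisfying*

$$\liminf_{q\to\infty}\{E_{l(k_q)}-E_{k_q}\}\ge0. \tag{8}$$

*Then $\limsup E_k\le\delta$.*

**Proof** There is $\pi>0$ such that, for all large $k$, $E_k\ge\delta$ implies $E_{l(k)}\le E_k-\pi$. Otherwise we could select a sequence contradicting the hypothesis. By (6), $E_j\le E_k+o(1)$ uniformly for $k\le j\le l(k)$. Hence

$$E_{l(k)}\le\max\{E_k-\pi,\ \delta+o(1)\}.$$

Iterating $k\mapsto l(k)$ proves the assertion along these indices, and the uniform bound extends it to all indices. ∎

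The first proposition shows that a threshold can only come from the boundary. It covers quadratic proximal terms, for which $S$ is the whole space; compare [15].

**Proposition 1** *If $U^*\subset S$ and $e_k\to0$, then $E_k\to0$.*

**Proof** Take $l(k)=k+1$ and let $k=k_q$ satisfy (8). Then $d_k\to0$, so (7) holds and $u^{k+1}-u^k\to0$. Since $\nabla\phi$ is uniformly continuous near $U^*$, the $e_k$-subgradient in the proof of Lemma 4 tends to zero. Together with (1), this gives $G(p^{k+1})=o(1+\|p^{k+1}\|)$. By Lemma 3(b), $p^{k+1}$ approaches $Y^*$, and so does $y^k$. Thus $E_{k_q}\to0$ by (7), and Lemma 5 applies with every $\delta>0$. ∎

Near the boundary, $u^k$ can be almost optimal for a long time while $y^k$ is far from $Y^*$. The next proposition says that $y^k$ hardly moves during such a period, however long it lasts. It is in the spirit of Orabona's boundary argument [8] for an exact entropic method. Here we also need to handle errors, nonsmooth objectives, general $\phi_i$, and multipliers that are not known to be bounded.

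**Proposition 2** *Assume (B2) and (B3). Let $u^*\in U^*$, and let $k_q\le l_q$ satisfy*

$$\max_{k_q\le j\le l_q}\|u^j-u^*\|\to0,\qquad\sum_{k_q\le j<l_q}e_j\to0 .$$

*Then $\max_{k_q\le j\le l_q}\|y^j-y^{k_q}\|=o(1+\|y^{k_q}\|)$.*

**Proof** Suppose that, along a subsequence, the last maximum is at least $\delta(1+\|y^{k_q}\|)$ for some $\delta>0$. Fix $y^*\in Y^*$. Along a further subsequence, one of two cases occurs.

(i) $y^{k_q}\to\hat y$. Put $\lambda_q=1$, $\hat y^q=\hat y$ and $H(v)=L(v,\hat y)-F_*$.

(ii) $\lambda_q:=\|y^{k_q}\|\to\infty$ and $y^{k_q}/\lambda_q\to\hat y$. Put $\hat y^q=y^*+\lambda_q\hat y$ and $H(v)=\langle\hat y,Kv\rangle$.

In both cases $\lambda_q\ge1$ for large $q$, $\|y^{k_q}-\hat y^q\|=o(\lambda_q)$, and $H$ is Lipschitz on bounded subsets of $\operatorname{dom}F$. By (1), the functions

$$H_q(v)=\lambda_q^{-1}\{L(v,\hat y^q)-F_*\}$$

satisfy $H_q\ge H$ and converge pointwise to $H$ on $\operatorname{dom}F$.

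Let $Z$ be the set of coordinates $i$ with zone $(0,\infty)$ and $u_i^*=0$. For $J\subseteq Z$, consider the polyhedron

$$P_J=\{v\in\operatorname{dom}F\mid v_i=0\text{ for all }i\in Z\setminus J\},$$

which contains $u^*$. Call $J$ *bad* if $H(v^J)<0$ for some $v^J\in P_J$, and fix one such point for each bad set. Choose $\gamma>0$ and $\tau\in(0,\delta/2)$ so that $H(v^J)\le-4\gamma$ and $2\tau\|Kv^J\|\le\gamma$ for all bad $J$. For large $q$, we may shorten the window so that $l_q$ is the first index after $k_q$ with

$$\|y^{l_q}-\hat y^q\|>\tau\lambda_q. \tag{9}$$

*Step (a): a lower bound on $D(v^J,u^j)$.* Let $q$ be large and $k_q\le j<l_q$. Since $Ku^j\to0$ uniformly, $\|p^{j+1}-\hat y^q\|\le2\tau\lambda_q$. For bad $J$ we have $H_q(v^J)\le-3\gamma$, and hence

$$L(v^J,p^{j+1})\le F_*-2\gamma\lambda_q .$$

By (1), $L(u^{j+1},p^{j+1})\ge F_*-o(\lambda_q)$. Thus (3) shows that $D(v^J,u^j)$ decreases by at least $\underline c\gamma$ at each step. As it is nonnegative at $j=l_q$,

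$$D(v^J,u^j)\ge\underline c\gamma(l_q-j),\qquad k_q\le j\le l_q. \tag{10}$$

*Step (b): every bad set has a very small coordinate.* We use the identity

$$D(v^J,u^j)=D(u^*,u^j)+\phi(v^J)-\phi(u^*)-\sum_i\phi_i'(u_i^j)(v_i^J-u_i^*).$$

The first term tends to zero uniformly. In the sum, the terms with $i\notin Z$ are bounded and those with $i\in Z\setminus J$ vanish.

If the empty set were bad, (10) would therefore bound $l_q-k_q$. Step 3 of the algorithm would give $y^{l_q}-y^{k_q}\to0$, contrary to (9). So every bad $J$ is nonempty, and

$$D(v^J,u^j)\le C+C\max_{i\in J}|\phi_i'(u_i^j)|.$$

The derivatives in this maximum are negative for large $q$. By (10), there is $\gamma'>0$, independent of $q$ and $j$, such that some $i\in J$ satisfies $\phi_i'(u_i^j)\le1-\gamma'(l_q-j)$. Define

$$\Gamma(u)=\max_{J\text{ bad}}\ \min_{i\in J}u_i,$$

with $\Gamma=0$ if no set is bad. Writing $\chi_i=(\phi_i')^{-1}$, we have

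$$\Gamma(u^j)\le\min\Big\{\|u^j-u^*\|,\ \sum_{i\in Z}\chi_i\big(1-\gamma'(l_q-j)\big)\Big\}.$$

Lemma 1 and dominated convergence, in the summation variable $l_q-j$, yield

$$\sum_{j=k_q}^{l_q}\Gamma(u^j)\to0. \tag{11}$$

*Step (c): $\Gamma$ controls the negative part of $H$.* Let $u\in\operatorname{dom}F$ with $\|u-u^*\|\le1$. By the definition of $\Gamma$, the set $J=\{i\in Z\mid u_i>\Gamma(u)\}$ is not bad, so $H\ge0$ on $P_J$.

By Hoffman's bound [4], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. Hence $\operatorname{dist}(u,P_J)\le C\Gamma(u)$. There are finitely many sets $J$, so the Lipschitz property gives

$$H_q(u)\ge H(u)\ge-C\Gamma(u). \tag{12}$$

Finally, sum (4) over the window with $(v,\eta)=(u^*,\hat y^q)$. By (11) and (12),

$$\tfrac12\|y^{l_q}-\hat y^q\|^2\le\Delta_{k_q}(u^*,\hat y^q)+\sum_{k_q\le j<l_q}c_j\{C\lambda_q\Gamma(u^{j+1})+e_j\}=o(\lambda_q^2).$$

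This contradicts (9). ∎

We next study the averaged multipliers. Put $T_k=\sum_{j<k}c_j$ and $\bar p^k=T_k^{-1}\sum_{j<k}c_jp^{j+1}$.

**Proposition 3** *Under (B4), $\operatorname{dist}(\bar p^k,Y^*)\to0$ and $\|\bar p^k-y^*\|\le Ck^{\alpha-1}$, where $y^*$ is the multiplier in (2).*

**Proof** Each range $2^i\le j<2^{i+1}$ is covered by at most $2^{i(1-\alpha)}+1$ windows of the kind in (B4). Thus $\sum_{j<k}e_j$ is $O(k^{1-\alpha})$ if $\alpha<1$, and $O(\log k)$ if $\alpha=1$. Summing (4) with $v\in\mathcal B$ and $\eta=y^*$ gives

$$G(\bar p^k)\le\frac Ck\Big(1+\sum_{j<k}e_j\Big)\to0 .$$

The first assertion follows from Lemma 3(b). It implies the second when $s=1$.

Let $s>1$, so that $G(\bar p^k)\le Ck^{-\alpha}$. By Lemma 3(a), there is $r_0>0$ such that, for $\|r\|\le r_0$, (2) holds and the infimum defining $V(r)$ may be restricted to $\mathcal B$. For such $r$,

$$G(\bar p^k)\ge F_*-V(r)-\langle\bar p^k,r\rangle\ge\langle y^*-\bar p^k,r\rangle-C\|r\|^s .$$

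Take $r$ of length $r_0k^{-\alpha/s}$ in the direction of $y^*-\bar p^k$. Then $\|\bar p^k-y^*\|\le Ck^{-\alpha(1-1/s)}=Ck^{\alpha-1}$. ∎

**Theorem 1** *Under (B1)–(B4), every run satisfies $E_k\to0$. In particular, it is bounded and $\operatorname{dist}(w^k,W^*)\to0$.*

**Proof** Fix $M\ge1$ and put $l=l(k)=k+\lceil Mk^\alpha\rceil$. By (B4), $\sum_{k\le j<l}e_j\to0$. The weighted average of $p^{k+1},\dots,p^l$ is

$$\tilde p^k=\frac{T_l\bar p^l-T_k\bar p^k}{T_l-T_k}=\bar p^l+\frac{T_k}{T_l-T_k}(\bar p^l-\bar p^k).$$

We have $T_k\le\bar ck$ and $T_l-T_k\ge\underline cMk^\alpha$. Proposition 3 therefore gives a constant $C_1$, independent of $M$, with

$$\limsup_{k\to\infty}\operatorname{dist}(\tilde p^k,Y^*)\le C_1/M. \tag{13}$$

Let $k_q\to\infty$ satisfy (8), and pass to a subsequence realizing $\limsup E_{k_q}$. The estimates below are uniform for $k_q\le j\le l(k_q)$. By (6) and (8), the sum of $d_j$ over $k_q\le j<l(k_q)$ tends to zero, and $E_j=E_{k_q}+o(1)$. Hence (7) gives

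$$\tfrac12\operatorname{dist}(y^j,Y^*)^2=E_{k_q}+o(1). \tag{14}$$

Let $(v^q,\eta^{k_q})$ attain the minimum defining $E_{k_q}$. By (4) and (1),

$$D(v^q,u^j)+\tfrac12\|y^j-\eta^{k_q}\|^2\le E_{k_q}+o(1).$$

Comparison with (14) shows that $D(v^q,u^j)\to0$, and hence $u^j-v^q\to0$. Along a further subsequence $v^q\to u^*\in U^*$, so Proposition 2 applies. Since $p^{j+1}-y^j\to0$, it gives

$$\tilde p^{k_q}=y^{k_q}+o(1+\|y^{k_q}\|).$$

By (13), $\{y^{k_q}\}$ is bounded and $\limsup\operatorname{dist}(y^{k_q},Y^*)\le C_1/M$. Thus $\limsup E_{k_q}\le C_1^2/(2M^2)$ by (14). Lemma 5 gives the same bound for $\limsup E_k$, and $M$ is arbitrary. ∎

## 5 Lower Bounds

Let $n=m=1$ and $A=1$. We consider the problems

$$(\mathrm P_s)\qquad\min\ h(x)+h(z)\quad\text{s.t.}\quad z=x,\quad x\ge0,\ z\ge0,$$

where the sign constraints are included in $f$ and $g$, and

$$h(t)=\begin{cases}\sigma t\ \text{ with }\sigma>0,&s=1,\\ t^s/s,&1<s<\infty,\\ \max\{t-1,0\},&s=\infty.\end{cases}$$

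We set $\sigma=0$ when $s>1$. Then $V(r)=h(|r|)$ and $Y^*=[-\sigma,\sigma]$. The solution set is $\{(0,0)\}$ for $s<\infty$, and $\{(t,t)\mid0\le t\le1\}$ for $s=\infty$. Thus $(\mathrm P_s)$ is of order $s$ and satisfies (B1) and (B2).

Fix any $\varphi$ and $\psi$ allowed in Step 0 with zone $(0,\infty)$, any admissible step sizes, and any starting point. Then (B3) holds and $\bar c=\sqrt{\mu_0}/2$. In the variables $\theta^k=\varphi'(x^k)$ and $\zeta^k=\psi'(z^k)$, Step 2 reads

$$\theta^{k+1}=\theta^k-c_k(\xi^k+p^{k+1}),\qquad\zeta^{k+1}=\zeta^k-c_k(\hat\xi^k-p^{k+1}), \tag{15}$$

with $\xi^k\in\partial_{a_k}f(x^{k+1})$ and $\hat\xi^k\in\partial_{b_k}g(z^{k+1})$. This setting is symmetric under exchanging $(x,\varphi)$ with $(z,\psi)$ and changing the signs of $y$ and $p$.

For $e\in(0,1]$, put $\beta=e^{1-1/s}$ if $s>1$, and $\beta=\sigma$ if $s=1$. Besides exact steps, we use two kinds of inexact steps. In both, $\xi_0^k\in\partial h(x^{k+1})$ and $\hat\xi_0^k\in\partial h(z^{k+1})$.

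- A *lowering step* takes $\xi^k=\max\{\xi_0^k,\beta\}$ and $\hat\xi^k=\max\{\hat\xi_0^k,\beta\}$.
- A *barrier step* takes $\xi^k=\xi_0^k-e/x^{k+1}$ and $\hat\xi^k=\hat\xi_0^k$.

A barrier step is what a logarithmic barrier method for the $x$-subproblem returns when it stops at barrier parameter $e$.

**Lemma 6** *Exact, lowering and barrier steps exist from every point of $S\times\Re$. The last two satisfy Step 2 with $a_k=b_k=e$.*

**Proof** Each equation in (15) is the optimality condition of a subproblem in which $h$ is kept, or is replaced by one of the convex functions $\int_0^t\max\{h',\beta\}$ and $h(t)-e\log t$. By Lemma 1, the slope of the subproblem objective tends to $-\infty$ at $0$ and to $+\infty$ at $+\infty$. A positive minimizer therefore exists.

For a barrier step, $-(e/x)(t-x)\le e$ for all $t\ge0$. Hence $\xi_0-e/x\in\partial_ef(x)$.

For a lowering step, only the case $\xi_0<\beta$ needs attention, and then $s>1$. Convexity gives $h(x)\le\xi_0x\le\beta x$. Moreover, $\beta t-h(t)\le e$ for all $t\ge0$, by Young's inequality if $s<\infty$ and directly if $s=\infty$. Thus $h(t)\ge h(x)+\beta(t-x)-e$. ∎

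The construction uses a constant tolerance $e$ for about $N$ iterations. Lowering steps first drive one of $\theta^k,\zeta^k$ to a depth of order $\beta N$. The corresponding variable then cannot respond to the multiplier for about $\beta N$ iterations. During that time, barrier steps move the multiplier by an amount of order $e\beta N$. This amount stays bounded away from zero when $e$ is of order $N^{-\alpha}$.

For $\kappa,\delta>0$, put

$$\rho=\sigma+3\sqrt\delta,\qquad B=\max\partial h\big(1+\sqrt{2\delta/\mu_0}\big),\qquad\Lambda=\begin{cases}\kappa\sigma,&s=1,\\ \kappa^{1/\alpha},&s>1.\end{cases}$$

**Proposition 4** *Let $\{\epsilon_k\}$ be nonincreasing, with $\epsilon_N\ge\kappa N^{-\alpha}$ for infinitely many $N$. Suppose that*

$$36\,\bar c^2\rho^2(7\rho+B)<\underline c^3\Lambda. \tag{16}$$

*Then every finite run $w^0,\dots,w^{k_0}$ on $(\mathrm P_s)$ with $E_{k_0}<\delta$ can be continued, with $a_k,b_k\le\epsilon_k$, until $E_k\ge\delta$. The tolerances used in the continuation can be taken arbitrarily small.*

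**Proof** Take a large $N$ with $\epsilon_N\ge e:=\kappa N^{-\alpha}$. The tolerance $e$ is then available at all indices up to $N$. Put $R=\underline c\beta N/4$. We have

$$eR=\underline c\Lambda/4,\qquad R\to\infty\quad(N\to\infty), \tag{17}$$

and $\beta\le\rho$ for large $N$.

Suppose that $E_k<\delta$ throughout the two phases described below. By (5), $x^k,z^k\le1+\sqrt{2\delta/\mu_0}$ and $c_k|x^k-z^k|\le\sqrt\delta$. Hence

$$|y^k|\le\rho,\qquad|p^{k+1}|\le\rho,\qquad0\le\xi_0^k,\hat\xi_0^k\le B,\qquad\theta^k,\zeta^k\le C, \tag{18}$$

with $C$ independent of $N$.

*First phase.* Take lowering steps up to the first index $k_1$ at which $\min\{\theta^{k_1},\zeta^{k_1}\}\le-R$. By (15), each step decreases $\theta^k+\zeta^k$ by at least $2\underline c\beta$. Since $\beta N\to\infty$, for large $N$ we have

$$k_0<k_1\le N/4+o(N)\le N/2 .$$

By (18), the increments of $\theta^k$ and $\zeta^k$ in this phase are bounded independently of $N$. Both variables are therefore at least $-2R$ at index $k_1$. By symmetry, we may assume that

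$$\zeta^{k_1}\le-R,\qquad\theta^{k_1}\ge-2R .$$

*Second phase.* Take $N_1=\lfloor R/(2\bar c\rho)\rfloor$ barrier steps. For large $N$ we have $R/(3\bar c\rho)\le N_1\le N/8$, so all indices remain below $N$. The sums below range over $k_1\le k<k_1+N_1$.

Each step increases $\zeta^k$ by at most $\bar c\rho$, so $\zeta^k\le-R/2$ throughout this phase. With $\chi=(\psi')^{-1}$, Lemma 1 gives

$$\sum c_kz^{k+1}\le\frac R{2\rho}\chi(-R/2)\to0\qquad(N\to\infty). \tag{19}$$

Summing the first equation of (15) gives, for large $N$,

$$e\sum\frac{c_k}{x^{k+1}}=\theta^{k_1+N_1}-\theta^{k_1}+\sum c_k(\xi_0^k+p^{k+1})\le3R+\bar cN_1(B+\rho)\le\frac{R(7\rho+B)}{2\rho}.$$

By the Cauchy–Schwarz inequality and (17),

$$\sum c_kx^{k+1}\ge\frac{(\sum c_k)^2}{\sum c_k/x^{k+1}}\ge\frac{2\underline c^2eR}{9\bar c^2\rho(7\rho+B)}=\frac{\underline c^3\Lambda}{18\bar c^2\rho(7\rho+B)} .$$

The last number is independent of $N$ and exceeds $2\rho$ by (16). Together with (19), this shows that

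$$y^{k_1+N_1}-y^{k_1}=\sum c_k(x^{k+1}-z^{k+1})>2\rho$$

for large $N$, contrary to (18). ∎

**Theorem 2** *Let $s\in[1,\infty]$, and let $\{\epsilon_k\}$ be nonnegative and nonincreasing. Fix any admissible Bregman functions with zone $(0,\infty)$, step sizes and starting point.*

*(a) If $\limsup k^\alpha\epsilon_k>0$, then there is a bounded run on $(\mathrm P_s)$ with $a_k,b_k\le\epsilon_k$ such that*

$$\limsup_{k\to\infty}\operatorname{dist}(y^k,Y^*)>0,\qquad\limsup_{k\to\infty}|x^k-z^k|>0 .$$

*When $s=1$, this is asserted for every sufficiently small $\sigma>0$.*

*(b) If $\limsup k^\alpha\epsilon_k=\infty$, then there is an unbounded run on $(\mathrm P_s)$ with $a_k,b_k\le\epsilon_k$. When $s=1$, this holds for every $\sigma>0$.*

**Proof** In case (b), every $\kappa>0$ is available, so (16) can be satisfied for every $\delta$. Applying Proposition 4 repeatedly with increasing $\delta$ gives a run with $\sup E_k=\infty$. We have $E_k\le D(0,u^k)+\frac12|y^k|^2$, and $D(0,u)$ is increasing in each coordinate of $u$. The run is therefore unbounded.

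In case (a), choose $0<\kappa<\limsup k^\alpha\epsilon_k$. If $s>1$, then (16) holds for small $\delta$. If $s=1$, take $\delta=\sigma^2$, so that $\rho=4\sigma$ and $B=\sigma$. The two sides of (16) are then proportional to $\sigma^3$ and $\sigma$, and (16) holds for small $\sigma$.

We build the run in stages $q=1,2,\dots$. Stage $q$ begins with exact steps until $E_k<\delta/4$, which happens by Theorem 1. It then follows Proposition 4 with tolerances at most $1/q$, and ends at the first index $k_q$ with $E_{k_q}\ge\delta$.

By (5) and (6), the run is bounded, $E_{k_q}\to\delta$ and $d_{k_q-1}\to0$. Hence (7) gives

$$\operatorname{dist}(y^{k_q},Y^*)\to2\tau,\qquad\tau:=\sqrt{\delta/2}.$$

This proves the assertion about the multipliers.

Suppose now that $x^k-z^k\to0$. By symmetry and passage to a subsequence, we may assume that $y^{k_q}\to\sigma+2\tau$. Let $l_q$ be the first index after $k_q$ with $y^{l_q}\le\sigma+\tau$. All steps between $k_q$ and $l_q$ are exact, because $E_k<\delta/4$ implies $y^k<\sigma+\tau$.

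Choose integers $t_q\to\infty$ with $t_q\sup_{j\ge k_q}|x^j-z^j|\to0$. During the first $t_q$ steps after $k_q$, the multiplier moves by $o(1)$. Thus $k_q+t_q<l_q$ for large $q$, and $y^{k_q+t_q}\to\sigma+2\tau$.

For large $q$ and $k_q\le j<l_q$, we have $p^{j+1}\ge\tau/2$. By (15), $\theta^{j+1}\le\theta^j-\underline c\tau/2$. Hence $x^j\to0$ uniformly for $k_q+t_q\le j\le l_q$, and so does $z^j$. Proposition 2, with $u^*=(0,0)$, gives $y^{l_q}-y^{k_q+t_q}\to0$. This contradicts $y^{l_q}\le\sigma+\tau$. ∎

Combining the two theorems gives the exact threshold.

**Theorem 3** *Let $s\in[1,\infty]$, and let $\{\epsilon_k\}$ be nonnegative and nonincreasing. Consider all runs with $a_k,b_k\le\epsilon_k$, over all problems of order $s$ and all Bregman functions satisfying (B1)–(B3). The following are equivalent.*

*(a) $\epsilon_k=o(k^{-\alpha})$, where $\alpha=s/(2s-1)$.*

*(b) Every such run satisfies $\operatorname{dist}(w^k,W^*)\to0$.*

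*(c) Every such run satisfies $Ax^k-z^k\to0$.*

**Proof** Condition (a) implies (B4), so (b) follows from Theorem 1. Clearly (b) implies (c). If (a) fails, then Theorem 2(a) shows that (c) fails. ∎

Problem $(\mathrm P_1)$ is a linear program. Problem $(\mathrm P_2)$ is a strongly convex quadratic program with a unique saddle point, and $(\mathrm P_\infty)$ is polyhedral with a unique multiplier. Together with Lemma 2, this proves all three rows of the table in Section 1.

## 6 Conclusion

The summability assumption of [6] cannot be replaced by $a_k+b_k=O(1/k)$, even for linear programs in two variables and even if only asymptotic feasibility is required. Under (B1)–(B3), errors $o(1/k)$ do guarantee convergence to the set of saddle points, and the threshold rises to $o(k^{-s/(2s-1)})$ for problems of order $s$. The obstruction arises only at boundary solutions, and no admissible Bregman function on the half-line avoids it.

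The lower bounds use errors chosen in response to the iterates, so random errors may have different thresholds. We also leave open whether $o(1/k)$ remains sufficient when (B2) or (B3) is dropped. In the convergence proof, these two assumptions enter only through Proposition 2.

## References

[1] A. Auslender and M. Teboulle, Entropic proximal decomposition methods for convex programs and variational inequalities, *Mathematical Programming*, Vol. 91, pp. 33-47, 2001.

[2] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo and W. Zheng, Fast last-iterate convergence of learning in games requires forgetful algorithms, *Advances in Neural Information Processing Systems*, Vol. 37, 2024.

[3] G. Chen and M. Teboulle, A proximal-based decomposition method for convex minimization problems, *Mathematical Programming*, Vol. 64, pp. 81-101, 1994.

[4] A.J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards*, Vol. 49, pp. 263-265, 1952.

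[5] K.C. Kiwiel, Proximal minimization methods with generalized Bregman functions, *SIAM Journal on Control and Optimization*, Vol. 35, pp. 1142-1168, 1997.

[6] M. Kyono and M. Fukushima, Nonlinear proximal decomposition method for convex programming, Technical Report 99015, Department of Applied Mathematics and Physics, Kyoto University, July 1999.

[7] J. Lazarsfeld, A. Barakat, G. Piliouras, A. Varvitsiotis and A. Wibisono, When and why is optimistic multiplicative weights slow? The geometry of energy dissipation, arXiv:2605.13242, 2026.

[8] F. Orabona, Last-iterate convergence of optimistic multiplicative weight update, arXiv:2606.11773, 2026.

[9] J. Rasch and A. Chambolle, Inexact first-order primal-dual algorithms, *Computational Optimization and Applications*, Vol. 76, pp. 381-430, 2020.

[10] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

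[11] R.T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM Journal on Control and Optimization*, Vol. 14, pp. 877-898, 1976.

[12] O. Sarmiento, E.A. Papa Quiroz and P.R. Oliveira, A proximal multiplier method for separable convex minimization, report, PESC-COPPE, Federal University of Rio de Janeiro, May 2014.

[13] L. Yang and K.-C. Toh, Bregman proximal point algorithm revisited: a new inexact version and its inertial variant, arXiv:2105.10370, 2021.

[14] A.J. Zaslavski, Convergence of a proximal-like algorithm in the presence of computational errors, *Taiwanese Journal of Mathematics*, Vol. 14, pp. 2307-2328, 2010.

[15] A.J. Zaslavski, Maximal monotone operators and the proximal point algorithm in the presence of computational errors, *Journal of Optimization Theory and Applications*, Vol. 150, pp. 20-32, 2011.
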